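# THE OPTIMALITY GAP LEFT BY VARIED CONTROLS IN SPECIAL FREDHOLM INTEGRAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We ask how far from optimal a control of the process (1), (2) can be if no affine variation on $N$ intervals improves it. The states lie in a Hilbert space of dimension $n\ge2$, the controls lie in an $m$-dimensional cube, $\|f_e\|\le\frac12$, and $d=\min(n,m)$. For data bounded in $C^1$ the worst gap has the exact order $N^{-1/2-1/(d+1)}$. For time-independent data bounded in $C^r$, $r\ge1$, it has the exact order $N^{-\alpha}$ with $\alpha=\min(r/2+r^2/d,\ 1+r/d)$. For separated time-independent processes with finite $n$ it vanishes from $N=n+1$ on.

## 1. INTRODUCTION

We consider the problem

$$J(u)=\int_0^1 g(t,x(t),u(t))\,dt=\min! \tag{1}$$

for a process in which the control carries the outer variable:

$$x(s)=\int_0^1 f(s,t,x(t),u(s))\,dt,\qquad u(s)\in U. \tag{2}$$

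J. Pelczewski [9] found a minimum principle for quadratic data. W. H. Schmidt [11] extended it to nonlinear data by varying the optimal control on one short interval. He obtained the same condition for separated processes, $f=f^1(s,t,e)+f^2(s,t,v)$, as for nonseparated ones.

To strengthen such a condition one can vary the control on several intervals at once, as with packets of needles [5], admit large variations, and keep terms of higher order. Whatever is gained from $N$ intervals follows from the single statement that no such variation lowers the cost. We determine the largest optimality gap that this statement leaves. Under the assumptions of Section 2, with state dimension $n$, control dimension $m$ and $d=\min(n,m)$, the results are:

| data | separated, $n<\infty$ | general, $n\ge2$ |
|---|---|---|
| time-independent, $C^r$ | $0$ for $N\ge n+1$ | exact order $N^{-\min(r/2+r^2/d,\ 1+r/d)}$ |
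| time-dependent, $C^1$ | at most $Cn/N$ | exact order $N^{-1/2-1/(d+1)}$ |

Thus in the time-independent case the method of [11] can be pushed to a sufficient condition for separated processes, while no fixed $N$ achieves this for nonseparated ones. The examples depend on $N$. In each of them a constant control withstands all the variations without being even a local minimum in $L_1$. For $n=1$ the order is determined only in part (Section 7).

The upper bounds adapt known ideas: stratified sampling (Bakhvalov [1], Makovoz [7], Siegel and Xu [12]), randomized gap estimates [4], and rounding by linear algebra (Beck and Fiala [3], Larsen [8]). For ordinary differential equations, rounding errors of order $1/N$ are known [10].

The main new point is the lower bound. Lower bounds such as those in [7, 12] measure the error in a fixed norm. In (2) the error is felt only at the values which the control itself takes. A control with few values therefore has few tests to pass, and it can choose their durations freely. We overcome this by a chain of matrices of Kashin's type [6], in which each group of control values forces the use of a larger group. We know of no earlier bound of this kind for (2).

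## 2. THE PROBLEM

Let $I=[0,1]$ and $U=[0,1]^m$. Let $E$ be a real Hilbert space of dimension $n$, $1\le n\le\infty$, and put $d=\min(n,m)$. As in [11], the controls are the piecewise continuous, left-continuous functions $I\to U$.

Write a real number $r\ge1$ as $r=r_0+\beta$ with an integer $r_0\ge0$ and $0<\beta\le1$. Let $\|F\|_r$ be the least common bound for $F$, its derivatives up to order $r_0$, and the $\beta$-Hölder constant of its derivative of order $r_0$. We take continuously differentiable $f,g$ which, for $e\in E$ and $v\in U$, satisfy

$$\|f\|_r\le1,\qquad \|g\|_r\le1,\qquad \|f_e\|\le\tfrac12 . \tag{3}$$

The class $\mathcal A_r$ consists of the time-independent data $f(e,v)$, $g(e,v)$ with (3). The class $\mathcal B$ consists of the time-dependent data for which (3) holds with $r=1$ with respect to all variables. Both satisfy the assumptions of [11, Theorem 2]. The letters $c,C$ denote positive constants depending at most on $m$ and $r$.

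Every control has exactly one state $x$. If a function $y$ satisfies (2) up to a defect $\rho$, then $|x-y|\le|\rho|+\frac12\|x-y\|_{L_1}$ pointwise, and so

$$\|x-y\|_{L_p}\le2\|\rho\|_{L_p},\qquad p=1,2. \tag{4}$$

In particular $J$ is Lipschitz in $L_1$, and $\inf J$ may be taken over step controls.

A control $u$ is an **$N$-fold variation** of $\hat u$ if $u=\hat u$ outside at most $N$ disjoint intervals, and on each of them

$$u(t)=a(t)\hat u(t)+b(t)$$

with affine functions $a$ (scalar) and $b$ (vector) that may depend on the interval. Nothing is required to be small. We call $\hat u$ **$N$-extremal** if $J(\hat u)\le J(u)$ for all its $N$-fold variations.

Needles and the varied controls used for Theorems 1 and 2 of [11] are 1-fold variations. The tent-shaped ones of [11, Remark 3] are 2-fold. Any necessary condition, of whatever order, that is proved by comparison with $N$-fold variations holds for every $N$-extremal control. For a class $\mathcal C$ put

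$$\gamma_N(\mathcal C)=\sup\{J(\hat u)-\inf J:\ (f,g)\in\mathcal C,\ \hat u\text{ is }N\text{-extremal}\}.$$

A control with $N$ steps is an $N$-fold variation of every control. For upper bounds it therefore suffices to find good controls with $N$ steps.

The **law** $\mu$ of a step control gives each value the total time for which it is taken. Every probability measure on $U$ consisting of $N$ atoms is the law of a control with $N$ steps. For data in $\mathcal A_r$ we have $x(s)=\xi_\mu(u(s))$, where $\xi_\mu$ is the unique continuous solution of

$$\xi_\mu(v)=\int f(\xi_\mu(w),v)\,d\mu(w),\qquad v\in U. \tag{5}$$

The cost is then $J(\mu)=\int g(\xi_\mu(w),w)\,d\mu(w)$.

## 3. UPPER BOUNDS FOR TIME-INDEPENDENT PROCESSES

Let first $f=f^1(e)+f^2(v)$ and $n<\infty$. Here the classical argument of Carathéodory applies. Given a law $\mu$, consider the probability measures $\nu$ on its support with

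$$\int f^1(\xi_\mu)\,d\nu=\int f^1(\xi_\mu)\,d\mu .$$

They form a polytope whose vertices have at most $n+1$ atoms. On this polytope $\xi_\nu=\xi_\mu$, so $J$ is linear and attains its minimum at a vertex. This proves

**THEOREM 1.** *For a separated process in $\mathcal A_r$ with $n<\infty$, every $(n+1)$-extremal control is optimal.*

For general $f$ we choose the new law at random. Put

$$\alpha=\min\Big(\frac r2+\frac{r^2}d,\ 1+\frac rd\Big).$$

**LEMMA 1.** *Let $\nu_1,\dots,\nu_R$ be independent random nonnegative measures on a finite set, with $\nu=\sum\nu_j$ of mass 1. Let $Y_j(v)$ be random vectors in a Hilbert space that depend only on $\nu_j$, with $\mathbb EY_j(v)=0$ and $|Y_j(v)|\le b$. Then $Y=\sum Y_j$ satisfies*

$$\mathbb E\int|Y|^2d\nu\le Rb^2,\qquad \Big|\mathbb E\int\psi Y\,d\nu\Big|\le b\sup|\psi|$$

*for every nonrandom family of functionals $\psi(v)$.*

Proof. Given $\nu_l$, the vector $Y(v)$ has conditional mean $Y_l(v)$ and conditional second moment at most $Rb^2$. Integrate with respect to $\nu_l$, take expectations and sum over $l$. ∎

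**LEMMA 2.** *For all $n\ge1$ we have $\gamma_N(\mathcal A_r)\le CN^{-\alpha}$.*

Proof. Fix a law $\mu$ and write $\xi=\xi_\mu$. By (5), $\|\xi\|_r\le1$. If $m\le n$, put $\pi(w)=w$ and $\Delta=U$. Otherwise put $\pi=\xi$ and $\Delta=[-1,1]^n$. In both cases $\Delta$ is a $d$-dimensional cube and

$$f(\xi(w),v)=F_v(\pi(w)),\qquad \|F_v\|_r\le C\text{ on }\Delta .$$

In the first case the bound follows from the chain rule.

Let $D=\binom{r_0+d}{d}$. As $|J|\le1$, we may assume $N\ge2D$. Put $Q=\lfloor(N/2D)^{1/d}\rfloor$ and $M=Q^d$, and divide $\Delta$ into $M$ equal cubes. Split $\mu$ according to the cube containing $\pi(w)$, and split a part of mass $a$ into $\lceil aM\rceil$ equal parts. This gives $\mu=\sum\mu_j$ with at most $2M$ terms, each of mass at most $1/M$.

Consider the nonnegative measures on the support of $\mu_j$ that give the same integral as $\mu_j$ to every polynomial in $\pi$ of degree at most $r_0$. They form a polytope whose vertices have at most $D$ atoms. Choose independent random vertices $\nu_j$ with $\mathbb E\nu_j=\mu_j$. Then $\nu=\sum\nu_j$ is a law with at most $N$ atoms.

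Let $\psi$ solve the adjoint equation of [11], which here reads

$$\psi(w)=-g_e(\xi(w),w)+\int\psi(v)f_e(\xi(w),v)\,d\mu(v). \tag{6}$$

By (3), $|\psi|\le2$. Put

$$\rho(v)=\int f(\xi(w),v)\,d(\nu-\mu)(w),\qquad \theta(w)=\int\psi(v)f_e(\xi(w),v)\,d(\nu-\mu)(v).$$

By Taylor's formula for $F_v$, the contribution of $\nu_j-\mu_j$ to $\rho$ is at most $CM^{-1-r/d}$. Its contribution to $\theta$ is at most $2/M$. Lemma 1 gives

$$\mathbb E\int|\rho|^2d\nu\le CM^{-1-2r/d},\qquad \Big|\mathbb E\int\psi\rho\,d\nu\Big|\le CM^{-1-r/d},\qquad \mathbb E\int|\theta|^2d\nu\le \frac8M. \tag{7}$$

The difference $z=\xi_\nu-\xi$ satisfies $\int|z|^2d\nu\le4\int|\rho|^2d\nu$ by (4). Put $r'=\min(r,2)$ and $Z=\int|z|^{r'}d\nu$. Expanding (5) and the cost, we obtain

$$z(v)=\rho(v)+\int f_e(\xi(w),v)z(w)\,d\nu(w)+O(Z),$$

$$J(\nu)=\int g(\xi(w),w)\,d\nu+\int g_e(\xi(w),w)z(w)\,d\nu+O(Z).$$

Apply $\psi(v)$ to the first line, integrate with respect to $\nu$, and use (6). The second line becomes

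$$J(\nu)=\int g(\xi(w),w)\,d\nu-\int\psi\rho\,d\nu-\int\theta z\,d\nu+O(Z).$$

The first term has mean $J(\mu)$. By (7) and Hölder's inequality,

$$\mathbb EJ(\nu)\le J(\mu)+CM^{-1-r/d}+CM^{-r'(1/2+r/d)}\le J(\mu)+CN^{-\alpha}.$$

Some realization of $\nu$ does at least as well, and $\mu$ was arbitrary. ∎

## 4. A MATRIX WITHOUT SPARSE APPROXIMATE SOLUTIONS

The matrices in this section have entries in $\mathbb R^2$ and act on real vectors, and $|\cdot|$ is the Euclidean norm. We use two known facts about independent variables uniformly distributed on $[-1,1]$.

- A linear combination of them with a unit coefficient vector has density at most $1/\sqrt2$ (Ball [2]).
- A real matrix of them with at most $2k$ rows and $2k$ columns has operator norm at most $C_1\sqrt k$ with probability at least $1/2$, where $C_1\ge1$ is absolute [13, Theorem 4.4.5].

The first lemma is a variant of the net argument used for Kashin's theorem [6].

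**LEMMA 3.** *There is an absolute $\eta>0$ with the following property. For $k\ge2$ and $k'=\lfloor3k/2\rfloor$ there is a $k\times k'$ matrix $A$ with entries in $[-1,1]^2$ such that, for all $y\in\mathbb R^{k'}$ and $b\in\mathbb R$, more than $k/16$ indices $i$ satisfy*

$$|(Ay)_i+(b,0)|\ge\eta|y| .$$

Proof. For the finitely many $k<16$, one index is enough. It then suffices to make the map $(y,b)\mapsto((Ay)_i+(b,0))_i$ injective, which is possible because $k'+1\le2k$.

For $k\ge16$ choose the entries independently and uniformly, and let $\eta\le1/(8C_1)$. Suppose that $\|A\|\le C_1\sqrt k$ and that the assertion fails for some $b$ and some unit vector $y$. Then at least $15k/16$ indices satisfy $|(Ay)_i+(b,0)|<\eta$. One of them has $|(Ay)_i|\le C_1\sqrt{16/15}$, so $|b|\le2C_1$.

Take $\eta$-nets of the unit sphere and of $[-2C_1,2C_1]$ with at most $(3/\eta)^{k'}$ and $3C_1/\eta$ points. Let $y',b'$ be the net points nearest to $y,b$. At most $k/16$ indices have $|(A(y-y'))_i|>4C_1\eta$. Hence at least $7k/8$ indices satisfy

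$$|(Ay')_i+(b',0)|\le6C_1\eta .$$

For fixed $y',b'$ these events are independent. By Ball's bound each has probability at most $(8C_1\eta)^2$. So the probability that such net points exist is at most

$$(3/\eta)^{3k/2}\,(3C_1/\eta)\,2^k\,(8C_1\eta)^{7k/4}\le(C_2\eta^{1/8})^k$$

with an absolute $C_2$. For small $\eta$ this is less than $1/2$. ∎

Each row carries two equations, so $k$ rows determine more than $k$ unknowns. We now iterate this gain.

**LEMMA 4.** *There is an absolute $c_1\in(0,1]$ with the following property. For every $N$ there are a set $S$ with $|S|\le13N$, a probability vector $\bar p$ on $S$, and a matrix $(K_{ij})_{i,j\in S}$ with entries in the unit disc, such that $K\bar p=0$ and*

$$\sum_ip_i\,|(Kp)_i|\ge c_1N^{-1/2}\Big(\sum_ip_i\Big)^2 \tag{8}$$

*for every $p\ge0$ with at most $N$ nonzero entries.*

Proof. Put $k_1=2$ and $k_{l+1}=\lfloor3k_l/2\rfloor$, and let $L$ be the first index with $k_L\ge2N$. Then $k_L\le3N$ and $4/3\le k_{l+1}/k_l\le3/2$. Let $S$ be the disjoint union of $\{0\}$ and of sets $S_1,\dots,S_L$ with $|S_l|=k_l$. Thus $|S|\le1+4k_L\le13N$.

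Put $w_l=c_0(k_l/k_L)^{1/4}$, where $c_0$ is chosen so that $\sum w_l=1/2$. Summing a geometric series shows that $c_0\ge1/30$. Let $\bar p_0=1/2$ and $\bar p_i=w_l/k_l$ for $i\in S_l$.

For $y\in\mathbb R^S$ let $y^l$ be its restriction to $S_l$. With the matrices $A^l$ of Lemma 3 for $k=k_l$, define

$$(By)_i=\begin{cases}y^1,& i=0,\\ (A^ly^{l+1})_i+(16y_0,0),& i\in S_l,\ l<L,\\ (16y_0,0),& i\in S_L.\end{cases}$$

The entries of $B$ have norm at most 16. Put $K_{ij}=(B_{ij}-(B\bar p)_i)/32$. Then $|K_{ij}|\le1$, and $Kp=B(p-\bar p)/32$ for every probability vector $p$.

Since (8) is homogeneous, let $p$ be a probability vector. Put $y=p-\bar p$ and $\Phi=\sum p_i|(By)_i|$. It suffices to show that

$$\Phi\le c_2k_L^{-1/2},$$

with a small absolute $c_2$, forces more than $N$ entries of $p$ to be positive.

First, $p_0\ge1/4$. Otherwise $|16y_0|>4$, while $|(A^ly^{l+1})_i|\le2\sqrt2$. Then $|(By)_i|\ge1$ for all $i\ne0$, and $\Phi\ge3/4$.

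Next we prove by induction that

$$|y^l|\le\frac{w_l}{12\sqrt{k_l}},\qquad l=1,\dots,L. \tag{9}$$

For $l=1$ this follows from $|y^1|\le4\Phi$ and $w_1\ge c_0k_L^{-1/4}$.

If (9) holds for $l$, then at most $k_l/36$ indices $i\in S_l$ have $p_i<w_l/(2k_l)$. For $l<L$, Lemma 3 therefore provides at least $k_l/32$ indices in $S_l$ with both

$$p_i\ge \frac{w_l}{2k_l}\qquad\text{and}\qquad|(By)_i|\ge\eta|y^{l+1}| .$$

Thus $\Phi\ge\eta w_l|y^{l+1}|/64$. Since $w_lw_{l+1}\ge\frac12c_0^2(k_{l+1}/k_L)^{1/2}$, we get

$$|y^{l+1}|\le\frac{128c_2}{\eta c_0^2}\cdot\frac{w_{l+1}}{\sqrt{k_{l+1}}}.$$

For $c_2\le\eta/(1536\cdot30^2)$ this is (9) for $l+1$.

Finally, (9) for $l=L$ shows that at least $35k_L/36>N$ entries of $p$ are positive. ∎

## 5. NONSEPARATED PROCESSES

How can such a matrix be built into a process with few state variables? We let the state repeat the control and add the matrix as a small perturbation.

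Regard $\mathbb R^j$, $j\le n$, as a subspace of $E$. Let $\ell(e)$ be the first coordinate of $e$, and let $\iota v\in E$ consist of the first $d$ coordinates of $v$ divided by $2\sqrt m$.

Let $S$ be a set with $|S|\le13N$, and put $S^*=S\cup\{*\}$. On a grid choose points $v_i\in U$, $i\in S^*$, with

$$|\iota v_i-\iota v_j|\ge8h\quad(i\ne j),\qquad cN^{-1/d}\le h\le1 .$$

Fix a smooth radial function $\chi:E\to[0,1]$ equal to 1 for $|e|\le2$ and to 0 for $|e|\ge3$. Put

$$\chi_i(e)=\chi\Big(\frac{e-\iota v_i}h\Big),\qquad \varphi_i(e)=\chi\Big(\frac{3(e-\iota v_i)}h\Big),\qquad W(v)=1-\sum_{i\in S^*}\varphi_i(\iota v).$$

The control to be tested is $\hat u\equiv v_*$. For a control $u$ write $\omega=\int_0^1W(u(t))\,dt$.

**LEMMA 5.** *Let $u$ be an $N$-fold variation of $\hat u$. One can delete some of its intervals from $I$, leaving a set $I'$, so that on each remaining interval at most one of the functions $\varphi_i(\iota u)$ is not identically zero, and*

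$$\sum_{i\in S^*}\int_0^1\big|\chi_i(y(t))-1_{I'}(t)\,\varphi_i(\iota u(t))\big|\,dt\le2\omega \tag{10}$$

*for every measurable $y$ with $|y-\iota u|\le h$.*

Proof. Delete the intervals on which $\iota u$ meets $j\ge2$ of the balls $|e-\iota v_i|\le h$. On such an interval $\iota u$ runs along a segment with constant speed. A length of at most $2hj$ lies in the balls, and a length of at least $6h(j-1)$ lies outside them. Hence $W(u)=1$ on at least half of the interval.

If $\varphi_i(\iota u(t))>0$, then $\chi_i(y(t))=1$. So the differences in (10) are nonnegative. As $\sum\chi_i\le1$, the left side is at most $|I\setminus I'|+\int_{I'}W(u)\,dt\le2\omega$. ∎

Given vectors $K_{ij}\in E$ with $|K_{ij}|\le1$, for $i\in S^*$ and $j\in S$, define

$$f(e,v)=\iota v+\delta\sum_{i,j}K_{ij}\,\chi_i(\iota v)\,\chi_j(e),\qquad \delta=\kappa h^r. \tag{11}$$

The summands have disjoint supports, and

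$$\|a^rF(\cdot/a)\|_r\le\|F\|_r\qquad(0<a\le1). \tag{12}$$

Hence $f$ satisfies (3) for a small $\kappa=\kappa(m,r)\le1/4$. For a control $u$ with state $x$ put

$$q_j=\int_0^1\chi_j(x)\,dt,\qquad q'_j=\int_0^1\chi_j(\iota u)\,dt,\qquad \tilde p_i=\int_0^1\varphi_i(\iota u)\,dt,$$

where $j\in S$ and $i\in S^*$. The process equation becomes

$$x(s)=\iota u(s)+\delta\sum_i\chi_i(\iota u(s))\,(Kq)_i ,$$

and in particular $|x-\iota u|\le\delta\le h$.

If $u$ is an $N$-fold variation of $\hat u$, put $p_i=\int_{I'}\varphi_i(\iota u)\,dt$ for $i\in S$, and $\lambda=\sum_Sp_i$. By Lemma 5, $p$ has at most $N$ nonzero entries, and

$$p_i\le\tilde p_i,\qquad \sum_S|q_i-p_i|\le2\omega,\qquad \sum_S|q_i'-p_i|\le2\omega . \tag{13}$$

For a probability vector $\bar p$ on $S$ and $0<\tau<1$, let $u_\tau$ be a step control that takes each value $v_i$ for the time $\tau\bar p_i$ and equals $v_*$ otherwise. For this control

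$$\omega=0,\qquad q=q'=\tau\bar p,\qquad \tilde p_*=1-\tau .$$

Moreover $u_\tau\to\hat u$ in $L_1$ as $\tau\to0$.

In both examples below $\|g\|_r\le C$ and $J(\hat u)=0$. Dividing $g$ by $C$ gives (3) and changes only the constants.

**Example 1** (all $n\ge1$, $r\ge1$). Let $|S|=2N$ and let $\bar p$ be uniform. Take the real entries $K_{ii}=1-1/N$ and $K_{ij}=-1/N$ for $i\ne j$ in $S$, and $K_{*j}=0$. Put

$$g(e,v)=h^rW(v)+\chi(e-\iota v)\,\ell(e-\iota v).$$

Then $J(u)=h^r\omega+\delta\sum q_i'K_{ij}q_j$. For an $N$-fold variation, (13) and the Cauchy–Schwarz inequality give

$$J(u)\ge(h^r-4\delta)\,\omega+\delta\Big(\sum_Sp_i^2-\frac{\lambda^2}N\Big)\ge0 .$$

So $\hat u$ is $N$-extremal. But $J(u_\tau)=-\delta\tau^2/(2N)$, which gives a gap of at least $cN^{-1-r/d}$.

**Example 2** ($n\ge2$, $1\le r<2$). Take $S,\bar p,K$ from Lemma 4 and add the row $K_{*j}=(1,0)$. With $\varepsilon=c_1N^{-1/2}$ put

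$$G(a)=(a^2+\varepsilon^2)^{r/2}-\varepsilon^r,$$

$$\Gamma_i(y)=\chi(y)\,G(|y|)\quad(i\in S),\qquad \Gamma_*(y)=-\tfrac13\varepsilon^r\chi(y)\,\ell(y)^3,$$

$$g(e,v)=h^rW(v)+\delta^r\sum_{i\in S^*}\varphi_i(\iota v)\,\Gamma_i\Big(\frac{e-\iota v}\delta\Big). \tag{14}$$

The function $G(|y|)+\varepsilon^r$ is the restriction of $|\cdot|^r$ to a hyperplane of $E\times\mathbb R$. Hence $\|\Gamma_i\|_r\le C$ uniformly in $\varepsilon$. By (12) and $\delta\le h$ we get $\|g\|_r\le C$. The cost is

$$J(u)=h^r\omega+\delta^r\sum_{i\in S^*}\tilde p_i\,\Gamma_i((Kq)_i). \tag{15}$$

Let $u$ be an $N$-fold variation. On the unit ball every $\Gamma_i$ has Lipschitz constant at most 2. By (13), replacing $q$ by $p$ in (15) changes the value by at most $4\delta^r\omega\le h^r\omega$. Therefore

$$J(u)\ge\delta^r\Big(\sum_Sp_i\,G(|(Kp)_i|)-\tfrac13\varepsilon^r\lambda^3\Big). \tag{16}$$

The function $G$ is convex and increasing on $[0,\infty)$. Jensen's inequality and (8) yield

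$$\sum_Sp_i\,G(|(Kp)_i|)\ge\lambda\,G(\varepsilon\lambda)\ge\lambda\varepsilon^r\big(\sqrt{1+\lambda^2}-1\big)\ge\tfrac13\varepsilon^r\lambda^3. \tag{17}$$

So $\hat u$ is $N$-extremal. On the other hand, $(K\bar p)_i=0$ for $i\in S$ gives

$$J(u_\tau)=-\tfrac13(\delta\varepsilon)^r(1-\tau)\tau^3. \tag{18}$$

The gap is at least $cN^{-r/2-r^2/d}$.

We have $\alpha=1+r/d$ exactly when

$$r\ge r^*(d)=\tfrac14\Big(2-d+\sqrt{d^2+12d+4}\Big),$$

and $1<r^*(d)<2$. In this range we use Example 1, and below it Example 2. Together with Lemma 2 we have proved

**THEOREM 2.** *Let $n\ge2$ and $r\ge1$, or $n=1$ and $r\ge(1+\sqrt{17})/4$. Then for all $N$*

$$cN^{-\alpha}\le\gamma_N(\mathcal A_r)\le CN^{-\alpha},\qquad \alpha=\min\Big(\frac r2+\frac{r^2}d,\ 1+\frac rd\Big).$$

*For each $N$ the lower bound is realized by $C^\infty$ data and a constant $N$-extremal control that is not a local minimum in $L_1$.*

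**REMARK 1.** For $r=1$, the smoothness assumed in [11], and $n\ge2$, the number of intervals needed to guarantee a gap of at most $\epsilon$ throughout $\mathcal A_1$ has the exact order $\epsilon^{-2d/(d+2)}$. For $n\ge\max(m,2)$ the order is the same as for an infinite-dimensional state space.

## 6. TIME-DEPENDENT PROCESSES

What changes when the data depend on time? Time acts as one more dimension. Its distribution cannot be altered, so we replace the independent sampling of Lemma 2 by a deterministic reduction in the manner of [3, 8].

**LEMMA 6.** *For all $n\ge1$ we have $\gamma_N(\mathcal B)\le CN^{-1/2-1/(d+1)}$.*

Proof. We may assume $N\ge16$. Put $R=\lfloor N/16\rfloor$ and round the time arguments of $f$ and $g$ up to the grid $\{1/R,\dots,1\}$. By (4) this changes $J$ by at most $C/N$, uniformly in $u$. This is within the asserted bound, so we work with the rounded process.

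Fix a step control with state $x$. Let $\mu$ be the law of the pair $w=(t,v)$ of rounded time and control value. Let $\xi(w)$ be the right side of (2) at time $t$ and control value $v$, with this $x$. It is 1-Lipschitz and bounded by 1. For $w'=(t',v')$ put

$$F(w,w')=f(t,t',\xi(w'),v).$$

Let $\pi(w)=w$ if $m\le n$, and $\pi(w)=(t,\xi(w))$ otherwise. Then $\pi$ takes values in $[-1,1]^{d+1}$, and

$$|F(w,w')-F(w,w'')|\le C|\pi(w')-\pi(w'')| .$$

Let $\nu$ be a nonnegative measure on the support of $\mu$ that gives mass $1/R$ to each grid time. It is the law of a control with as many steps as $\nu$ has atoms. By (4) the cost of this control is at most

$$\Psi(\nu)=\int H_\nu\,d\nu,\qquad H_\nu(w)=g(t,\xi(w),v)+2\Big|\int F(w,w')\,d(\nu-\mu)(w')\Big|.$$

For $\nu=\mu$ equality holds.

Suppose that $\nu$ has $k>N$ atoms $w_j$ with masses $\nu_j$. The set $\Lambda$ of indices with $\nu_j\le2/k$ has at least $k/2$ elements. Divide $[-1,1]^{d+1}$ into $Q^{d+1}$ equal cubes, where $Q=\lfloor(k/16)^{1/(d+1)}\rfloor$, and group the atoms by the cube containing $\pi(w_j)$. Let $w_j^*$ be a fixed representative of the group of $w_j$. On $\mathbb R^\Lambda$ the quadratic form

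$$T(y)=\int\Big|\sum_{j\in\Lambda}\nu_jy_j\,[F(w,w_j)-F(w,w_j^*)]\Big|^2d\nu(w)$$

has trace at most $C/(kQ^2)$.

Define $\nu'$ by multiplying $\nu_j$ by $1+y_j$ for $j\in\Lambda$. We impose these homogeneous linear conditions on $y$:

- $\nu'$ and $\nu$ give the same mass to each grid time and to each group;
- $\int H_\nu\,d\nu'=\int H_\nu\,d\nu$;
- $y$ is orthogonal to the $\lfloor k/16\rfloor$ leading eigenvectors of $T$.

There are at most $k/4$ conditions. A vertex $y$ of the resulting section of $[-1,1]^\Lambda$ therefore has at least $k/4$ coordinates equal to $\pm1$. After replacing $y$ by $-y$ if necessary, at least $k/8$ of them equal $-1$. Then $\nu'$ has at most $7k/8$ atoms, and $0\le\nu'\le2\nu$.

By the last condition, $T(y)\le(16/k)\,|y|^2\operatorname{tr}T\le C/(kQ^2)$. The other conditions now give

$$\Psi(\nu')\le\int H_\nu\,d\nu'+2\int\Big|\int F(w,\cdot)\,d(\nu'-\nu)\Big|\,d\nu'(w)\le\Psi(\nu)+4\sqrt{T(y)} .$$

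So $\Psi$ grows by at most $Ck^{-1/2-1/(d+1)}$. Start from $\mu$ and repeat until at most $N$ atoms remain. The increments are dominated by a geometric series with sum $CN^{-1/2-1/(d+1)}$. ∎

For the lower bound let $n\ge2$ and $r=1$. We distribute Example 2 over time. Since $\gamma_N$ does not increase with $N$, we may assume that

$$Q=\lceil(28N)^{1/(d+1)}\rceil\le N .$$

Take $S,\bar p,K,\varepsilon,\Gamma_i$ as in Example 2, with $2N$ in place of $N$. Choose points $v_*$ and $v_b$, $1\le b\le Q^d$, separated as in Section 5 with $c/Q\le h\le1/Q$. Define $\chi_b,\varphi_b,\chi_*,\varphi_*$ and $W$ from these points. Lemma 5 remains valid, since it uses only their separation.

Let $\zeta,\tilde\zeta:\mathbb R\to[0,1]$ be smooth and supported in $(0,1)$, with $\zeta=1$ on $[\frac14,\frac34]$ and $\tilde\zeta=1$ on the support of $\zeta$. For $0\le a<Q$ put $\zeta_a(t)=\zeta(Qt-a)$ and $\tilde\zeta_a(t)=\tilde\zeta(Qt-a)$.

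Assign to the indices $i\in S$ disjoint sets $P_i$ of $\lceil2N\bar p_i\rceil$ pairs $(a,b)$. This needs at most $28N\le Q^{d+1}$ pairs. Put

$$X_i(t,e)=\sum_{P_i}\zeta_a(t)\chi_b(e),\qquad Y_i(t,e)=\sum_{P_i}\tilde\zeta_a(t)\chi_b(e),\qquad Z_i(t,e)=\sum_{P_i}\zeta_a(t)\varphi_b(e),$$

and $Y_*=\chi_*$, $Z_*=\varphi_*$. With $\delta=\kappa h$, replace (11) and (14) by

$$f=\iota v+\delta\sum_{i,j}K_{ij}\,Y_i(s,\iota v)\,X_j(t,e),\qquad g=hW(v)+\delta\sum_{i\in S^*}Z_i(t,\iota v)\,\Gamma_i\Big(\frac{e-\iota v}\delta\Big).$$

For small $\kappa$, and after dividing $g$ by a constant, these data belong to $\mathcal B$. Where $Z_i\ne0$ we have $Y_i=1$, and the other $Y_{i'}$ vanish. Hence (15) holds with

$$q_j=\int_0^1X_j(t,x(t))\,dt,\qquad \tilde p_i=\int_0^1Z_i(t,\iota u(t))\,dt .$$

For an $N$-fold variation of $\hat u\equiv v_*$ put $p_i=\int_{I'}Z_i(t,\iota u(t))\,dt$, $i\in S$. Since $\sum\zeta_a\le1$, (10) gives $\sum_S|q_i-p_i|\le2\omega$. The points $a/Q$ cut the remaining intervals of the variation into at most $N+Q\le2N$ pieces, and each piece contributes to at most one $p_i$. So (16) and (17) apply, and $\hat u$ is $N$-extremal.

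Now let $0<\tau\le N/Q^{d+1}$. For $(a,b)\in P_i$ let the control take the value $v_b$ for the time $\tau\bar p_i/|P_i|\le\tau/(2N)$ within the middle half of $[a/Q,(a+1)/Q]$. There is room for this because $Q^d\tau/(2N)\le1/(2Q)$. Elsewhere let the control equal $v_*$. Then $\omega=0$, $q=\tau\bar p$ and $\tilde p_*=1-\tau$, so its cost is given by (18).

Since $c\le N/Q^{d+1}\le1/28$ and $\delta\varepsilon\ge cN^{-1/2-1/(d+1)}$, we arrive at

**THEOREM 3.** *For $n\ge2$ and all $N$,*

$$cN^{-1/2-1/(d+1)}\le\gamma_N(\mathcal B)\le CN^{-1/2-1/(d+1)}.$$

*The lower bound is again realized by $C^\infty$ data and a constant control that is not a local minimum in $L_1$.*

**REMARK 2.** For a separated process in $\mathcal B$ with $n<\infty$, the integral $\int F(w,\cdot)\,d(\nu-\mu)$ in Lemma 6 depends only on the grid time of $w$. It vanishes under $nR$ linear conditions. Taking $R=\lfloor N/(n+1)\rfloor$ and arguing as for Theorem 1, we obtain a gap of at most $Cn/N$. For $d\ge2$ this is of smaller order in $N$ than the gap in Theorem 3.

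**REMARK 3.** The upper bounds use only step controls, and the lower bounds hold against all controls with $N$ affine pieces. Under the assumptions of Theorems 2 and 3, the same orders therefore describe the worst loss caused by admitting only piecewise constant, or only piecewise affine, controls with $N$ freely placed pieces.

## 7. OUTLOOK

1. What is the order for a scalar state and little smoothness? For $n=1$ and $1\le r<(1+\sqrt{17})/4$ we have proved only
$$cN^{-1-r}\le\gamma_N(\mathcal A_r)\le CN^{-r/2-r^2},$$
and the order of $\gamma_N(\mathcal B)$ is also left open for $n=1$. The proof of Lemma 4 does not carry over, since with one equation per row the sets $S_l$ cannot grow.

2. The upper bounds use the inner product of $E$. We have not determined the orders for the general Banach spaces of [11].

3. The matrix of Lemma 4 contains a cycle: the row $0$ tests $S_1$, and all other rows test the index $0$. A Volterra process cannot realize this directly. The corresponding question for [11, Theorem 4] remains open.
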